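# APPROXIMATE SOLUTIONS TO VECTOR VARIATIONAL INEQUALITIES UNDER GRADIENT PERTURBATIONS: A DICHOTOMY IN SUPERREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which vector variational inequalities keep their approximate solutions when an arbitrary derivative is added to the operator. Let $F$ be a bounded continuous operator on a bounded closed convex subset $A$ of a superreflexive Banach space. Let the ordering cone be solid, and let accuracy be measured by improvement sets lying uniformly inside this cone. We prove that $F+f'$ has approximate solutions of every accuracy, for every uniformly smooth vector function $f$, if and only if $A$ is norm compact or some nontrivial linear scalarization of $F$ has a potential. When $f$ takes values on a fixed line through the interior of the cone, the second alternative becomes a cycle condition on a nonlinear scalarization of $F$. As a consequence, the unit ball of an infinite-dimensional Hilbert space has a self-map without approximate fixed points which is the sum of a Lipschitz gradient and a linear operator of rank one. The main tool is a smooth function on $\ell^q$ whose critical points can all be removed by small rotations.

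**Keywords.** Approximate solutions; Ekeland's variational principle; Improvement set; Round functions; Vector variational inequalities.

## 1. Introduction

Vector variational inequalities (VVIs) were introduced by Giannessi [1]. They express the first-order conditions of vector optimization problems, and they also model equilibria that do not come from any objective function. Following the scalar theorem of Hartman and Stampacchia [2], their existence theory has been built on fixed point and KKM arguments. These require a compact feasible set, or a weakly compact one together with an assumption such as monotonicity; see, for instance, Chen and Yang [3].

One expects approximate solutions to exist under much weaker assumptions. Chen and Craven [4] and Yang and Zheng [5] proposed two notions of approximate solution for VVIs. Tang, Lang and Yang [6] unified them by means of the improvement sets studied in [7], and derived optimality conditions by linear and nonlinear scalarization. Their two existence theorems still involve norm compactness, either of the feasible set or of a level set, and they asked for existence results in the noncompact case.

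One large class of problems needs neither compactness nor monotonicity. If the operator is the derivative of a bounded function, then Ekeland's principle [8] gives approximate solutions on every bounded closed convex set. Bianchi, Kassay and Pini [9] and Castellani and Giuli [10] extended this argument to equilibrium problems satisfying a triangle inequality and a cyclic inequality, respectively. On the other hand, Brouwer's theorem gives approximate solutions on every bounded convex set when the operator is continuous and has relatively compact range. It is therefore natural to look for a theorem that combines the two arguments. In analogy with Leray–Schauder theory, it should at least cover a gradient plus an operator of finite rank.

The known negative results do not exclude such a theorem. Benyamini and Sternfeld [11] and Lin and Sternfeld [12] constructed Lipschitz self-maps without approximate fixed points on infinite-dimensional balls and on noncompact closed convex sets, respectively. In Hilbert space, this yields some variational inequality without approximate solutions, but it gives no control over the nongradient part of the operator. Azagra and Cepedello Boiso [13] showed that the critical points of a function on $\ell^2$ can be removed by uniform approximation. However, Ekeland's principle prevents the removal of approximate critical points.

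In this paper, we show that no combined theorem exists in superreflexive spaces, whatever nongradient part is prescribed. Let $A$ be a bounded closed convex subset of such a space, let $F$ be bounded and continuous, and let the ordering cone be solid. With the notions of Section 2, our main result (Theorem 4.1) reads as follows.

> *The operator $F+f'$ is approximately solvable on $A$ for every uniformly smooth $f$ if and only if $A$ is compact or some nontrivial linear scalarization of $F$ has a potential.*

Sufficiency follows from the two classical arguments, and our contribution is the necessity. In the scalar case, it says that on a noncompact $A$ every nonpotential $F$ loses approximate solvability after a suitable gradient is added. This includes operators that are strongly monotone, or linear of rank one. Theorem 4.2 gives the corresponding characterization when all criteria receive the same perturbation.

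The proof uses three ideas from topology. We cancel critical points in pairs along arcs, as in Morse theory [14]. We allow the cancellation to leave circles of critical points behind, in the spirit of Asimov's round handles [15] and Wilson's plugs [16]. Finally, we pair the critical points along an infinite chain, as in the Eilenberg–Mazur swindle, so that none is left over. The versions needed here, with their uniform estimates, are proved in full.

The rest of the paper is organized in four sections. Section 2 fixes the notation and the solution concept. Section 3 contains an existence theorem, the main construction, and a nonexistence theorem. Section 4 derives the two characterizations and their consequences. Section 5 concludes the paper.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, and $L(X,Y)$ is the space of bounded linear operators with the operator norm. We make the following standing assumptions:

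- $A\subset X$ is nonempty, bounded, closed and convex;
- $K\subset Y$ is a closed convex cone with $K\ne Y$, and $e\in\operatorname{int}(K)$ is fixed;
- $F:A\to L(X,Y)$ is bounded and continuous.

Compactness always refers to the norm topology. The positive dual cone of $K$ is denoted by $K^+$.

We write $\mathcal U(X,Y)$ for the set of Fréchet differentiable maps $f:X\to Y$ whose derivative is uniformly continuous on bounded sets, and we call these maps *uniformly smooth*. For such a map, $f$ and $f'$ are bounded on bounded sets. We write $\mathcal S(X,Y)\subset\mathcal U(X,Y)$ for the set of $C^\infty$ maps whose derivatives of every order are bounded on bounded sets.

**Definition 2.1.** [6, 7] A nonempty set $E\subset Y$ is an *improvement set* if $0\notin E$ and $E+K=E$. The associated problem is
$$\text{find } \bar x\in A \text{ such that } F(\bar x)(y-\bar x)\notin -E,\quad\forall y\in A. \tag{EVVI}$$
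Problem (EWVVI) is obtained by replacing $E$ with $\operatorname{int}(E)$.

**Definition 2.2.** The operator $F$ is *approximately solvable* on $A$ if (EVVI) has a solution for every improvement set $E$ with $\operatorname{dist}(E,Y\setminus K)>0$.

We use the nonlinear scalarization function of [17],
$$\tau(y):=\min\{t\in\mathbb R: te-y\in K\}.$$
It is sublinear and Lipschitz, and it satisfies $\tau(y+te)=\tau(y)+t$. Moreover, $\tau(y)<0$ if and only if $y\in-\operatorname{int}(K)$. Every $c^*\in K^+\setminus\{0\}$ can be normalized so that $\langle c^*,e\rangle=1$, and then $c^*\le\tau$.

**Remark 2.1.** (i) The sets $\varepsilon e+K$ with $\varepsilon>0$ are among those in Definition 2.2, and every set in that definition is contained in one of them. Hence $F$ is approximately solvable if and only if
$$\sup_{x\in A}\ \inf_{y\in A}\ \tau\big(F(x)(y-x)\big)=0. \tag{2.1}$$
The same condition results if (EWVVI) is used in Definition 2.2. It is also equivalent to the existence, for every accuracy, of approximate solutions of the weak VVI in the sense of [4] or [5].

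(ii) Every improvement set $E$ contains $se+K$ for some $s>0$. Thus, if (2.1) fails, then (EWVVI) and (EVVI) with the improvement set $tE$ have no solution for all small $t>0$.

For a piecewise smooth path $\gamma$ in $A$, put
$$\int_\gamma F:=\int F(\gamma(t))\gamma'(t)\,dt\in Y,\qquad \int_\gamma\tau(F):=\int\tau\big(F(\gamma(t))\gamma'(t)\big)\,dt\in\mathbb R .$$

**Definition 2.3.** (i) For $c^*\in Y^*$, the scalarization $c^*\circ F$ is *conservative* on $A$ if $\langle c^*,\int_\gamma F\rangle=0$ for every closed polygon $\gamma$ in $A$. Equivalently, it has a *potential*, that is, a function $\pi:A\to\mathbb R$ with $\pi(y)-\pi(x)=\langle c^*,\int_{[x,y]}F\rangle$ for all $x,y\in A$.

(ii) The operator $F$ is *acyclic* on $A$ if $\int_\gamma\tau(F)\ge0$ for every closed polygon $\gamma$ in $A$.

A Banach space is *superreflexive* if and only if it has an equivalent uniformly smooth norm. Examples are the Hilbert spaces and the spaces $L^p$ and $W^{m,p}$ with $1<p<\infty$. A sequence is *seminormalized* if its norms are bounded and bounded away from zero. We need the following classical facts.

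**Lemma 2.1.** [18, 19]

(i) *If $X$ is superreflexive, then $X$ is reflexive and $X^*$ is superreflexive. The square of a uniformly smooth norm belongs to $\mathcal U(X,\mathbb R)$.*

(ii) *(Bessaga–Pełczyński) Every seminormalized weakly null sequence in a Banach space has a basic subsequence.*

(iii) *(Gurarii–Gurarii, James) If $(x_j)$ is a seminormalized basic sequence in a superreflexive space, then there are $p>1$ and $C>0$ such that $\|\sum_j a_jx_j\|\le C(\sum_j|a_j|^p)^{1/p}$ for all finitely supported $(a_j)$.*

## 3. Existence and Nonexistence Theorems

In this section, we first record what the two classical arguments give. We then construct a special function on $\ell^q$ and use it to prove a nonexistence theorem.

### 3.1. Existence of Approximate Solutions

**Lemma 3.1.** (**Hartman–Stampacchia Theorem**) [2, 20] *If $A$ is compact and $G:A\to X^*$ is continuous, then there is $\bar x\in A$ with $\langle G(\bar x),y-\bar x\rangle\ge0$ for all $y\in A$.*

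**Lemma 3.2.** (**Ekeland's Variational Principle**) [8] *If $\pi:A\to\mathbb R$ is lower semicontinuous and bounded below, then for every $\varepsilon>0$ there is $\bar x\in A$ with $\pi(y)\ge\pi(\bar x)-\varepsilon\|y-\bar x\|$ for all $y\in A$.*

The next statement is a path version of Rockafellar's construction of a potential [21]; compare [10].

**Proposition 3.1.** *The operator $F$ is acyclic on $A$ if and only if there is a Lipschitz function $\pi:A\to\mathbb R$ such that*
$$\pi(y)-\pi(x)\le\int_{[x,y]}\tau(F),\quad\forall x,y\in A. \tag{3.1}$$

*Proof.* Summing (3.1) over the sides of a closed polygon shows that $F$ is acyclic. Conversely, fix $x_0\in A$, and let $\pi(x)$ be the infimum of $\int_\gamma\tau(F)$ over all polygonal paths in $A$ from $x_0$ to $x$. Acyclicity gives $\pi(x)\ge-\int_{[x,x_0]}\tau(F)$, so $\pi$ is finite. Appending the segment $[x,y]$ to a path gives (3.1). Since $F$ is bounded, (3.1) implies that $\pi$ is Lipschitz. □

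**Theorem 3.1.** *If $A$ is compact or $F$ is acyclic on $A$, then $F$ is approximately solvable on $A$.*

*Proof.* Suppose that $A$ is compact. Take $c^*\in K^+$ with $\langle c^*,e\rangle=1$, and apply Lemma 3.1 to $c^*\circ F$. Since $c^*\le\tau$, (2.1) follows.

Suppose that $F$ is acyclic, and apply Lemma 3.2 to the function $\pi$ of Proposition 3.1. For $y\in A$ and $0<t\le1$, we obtain
$$-\varepsilon t\|y-\bar x\|\le\int_0^t\tau\big(F(\bar x+s(y-\bar x))(y-\bar x)\big)\,ds .$$
Dividing by $t$ and letting $t\downarrow0$ gives $\tau(F(\bar x)(y-\bar x))\ge-\varepsilon\operatorname{diam}(A)$. This proves (2.1). □

### 3.2. Round Functions

In this subsection, smooth means $C^\infty$, and we identify $\mathbb R^2$ with $\mathbb C$. The *index* of a nondegenerate critical point is the number of negative eigenvalues of the Hessian.

**Definition 3.1.** Let $\Omega\subset\mathbb R^n$ be open. A smooth function $g$ on $\Omega$ is *round* if its critical set is compact and, on some open neighborhood of this set, there are a smooth map $\theta$ into $\mathbb R/2\pi\mathbb Z$ and a smooth vector field $a$ such that
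$$g'(v)a(v)=0,\qquad\theta'(v)a(v)=1 .$$
A smooth function $g$ is *roundable* if $g-d$ is round for some smooth $d\ge0$ with compact support in $\Omega$.

A function without critical points is round. Both notions are invariant under diffeomorphisms.

**Lemma 3.3.** *Let $g$ be roundable on $\Omega$, and let $D\subset\mathbb C$ be an open disc centered at $0$. Then the two functions $g(v)\pm|u|^2$ are roundable on $\Omega\times D$.*

*Proof.* Take $d$ as in Definition 3.1, and let $\theta$ and $a$, defined on an open set $W$, correspond to $g-d$. Choose $r>0$ and a smooth radial function $\chi:D\to[0,1]$ with compact support such that $\chi(u)=1$ for $|u|\le2r$. Put
$$G(v,u):=g(v)\pm|u|^2-\chi(u)d(v).$$
A critical point of $G$ outside $\operatorname{supp}d\times\operatorname{supp}\chi$ has the form $(v,0)$ with $v$ critical for $g-d$. Hence the critical set of $G$ is compact.

For $|u|<2r$, we have $G=(g-d)(v)\pm|u|^2$. The critical set is therefore covered by the two disjoint open sets $W\times\{|u|<r\}$ and $\Omega\times\{u\in D:|u|>r\}$. On the first, use $\theta(v)$ and the field $(a(v),0)$. On the second, use $\arg u$ and the field $(0,iu)$. Thus $G$ is round. □

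The following cancellation lemma requires only one suitable arc. It makes no assumption on the gradient lines joining the two critical points.

**Lemma 3.4.** *Let $g$ be a smooth function on an open set $\Omega\subset\mathbb R^5$ with exactly two critical points $p$ and $m$, which are nondegenerate of index $3$ and $2$, respectively. Let $\alpha>0$, and let $\Gamma:[-\alpha,1+\alpha]\to\Omega$ be a smooth embedded arc with $\Gamma(0)=p$ and $\Gamma(1)=m$. Suppose that $\varphi:=g\circ\Gamma$ satisfies*
$$\varphi'(s)=0\iff s\in\{0,1\},\qquad\varphi''(0)<0<\varphi''(1),\qquad\varphi(-\alpha)<\varphi(1). \tag{3.2}$$
*Then $g$ is roundable.*

*Proof.* Put $I=[-\alpha,1+\alpha]$, and extend $\Gamma$ slightly beyond $I$. We first find a normal form for $g$ along $\Gamma$.

The zeros of $\varphi'$ are simple, and $g'\circ\Gamma$ vanishes at both of them. Hence $\omega(s):=g'(\Gamma(s))/\varphi'(s)$ extends smoothly to $I$, and $\omega(s)\Gamma'(s)=1$. Choose a smooth basis $\nu_1(s),\dots,\nu_4(s)$ of $\ker\omega(s)$. The map $(s,y)\mapsto\Gamma(s)+\sum_jy_j\nu_j(s)$ is a diffeomorphism near $I\times\{0\}$. In these coordinates,
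$$g(s,y)=\varphi(s)+\langle B(s)y,y\rangle+O(|y|^3)$$
with smooth symmetric matrices $B(s)$.

By the assumptions on the indices and on $\varphi''$, both $B(0)$ and $B(1)$ are congruent to $J:=\operatorname{diag}(1,1,-1,-1)$. The congruences can be chosen with positive determinant, and the group of such matrices is connected. After a smooth change of the basis $(\nu_j)$, we may thus assume that $B(0)=B(1)=J$. Then $C(s):=(J-B(s))/\varphi'(s)$ is smooth, and Taylor's formula gives
$$g\big(s+\langle C(s)y,y\rangle,\,y\big)=\varphi(s)+\langle\widetilde J(s,y)y,y\rangle,$$
where $\widetilde J$ is smooth and symmetric, and $\widetilde J(s,0)=J$.

For small $y$, define $S(s,y):=(J\widetilde J(s,y))^{1/2}$ by the binomial series. Then $S^{\mathsf T}J=JS$, so that $S^{\mathsf T}JS=\widetilde J$. We take $S(s,y)y$ as a new variable. Both substitutions fix $I\times\{0\}$ and have the identity as derivative there. Consequently, for a small disc $D$, an open subset of $\Omega$ containing $p$ and $m$ has coordinates $(s,y',y'')\in(-\alpha,1+\alpha)\times D\times D$ in which
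$$g=\varphi(s)+|y'|^2-|y''|^2 .$$

Next, we show that $\varphi$ is roundable on $(-\alpha,1+\alpha)$. By (3.2), we have $\varphi'(-\alpha)>0$ and $\varphi>\varphi(-\alpha)$ on $(-\alpha,1+\alpha]$. Hence there is a smooth $\varphi_1\le\varphi$ with $\varphi_1'>0$ on $I$ and $\varphi_1=\varphi$ near $-\alpha$. Let $\kappa$ be smooth and nondecreasing, equal to $0$ on a neighborhood of $[-\alpha,1]$ and to $1$ near $1+\alpha$. Then $(1-\kappa)\varphi_1+\kappa\varphi$ lies below $\varphi$ and agrees with it near both endpoints. Its derivative is
$$(1-\kappa)\varphi_1'+\kappa\varphi'+\kappa'(\varphi-\varphi_1)>0,$$
so it is round.

By two applications of Lemma 3.3, $g$ is roundable on the coordinate neighborhood. Extend the function $d$ so obtained by zero. Since $g$ has no critical points outside that neighborhood, $g-d$ is round on $\Omega$. □

A function on $\mathbb R^n$ whose gradient points outward on large spheres cannot be round, because the gradient has degree one. In infinite dimensions, this obstruction can be avoided with uniform estimates. We start from one critical point $m_0$ and create infinitely many pairs $(p_{k-1},m_k)$, $k\ge1$. We then cancel the shifted pairs $(p_k,m_k)$, $k\ge0$.

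**Proposition 3.2.** *Let $q\ge2$ be an even integer, and let $\Sigma$ be the convex hull of the unit coordinate vectors of $\ell^q$ and their negatives. There exist $\Phi\in\mathcal S(\ell^q,\mathbb R)$, a map $\Theta\in\mathcal S(\ell^q,\mathbb C)$ with bounded support, and constants $\delta>0$ and $R\ge1$, such that every $\zeta\in\ell^q$ satisfies at least one of the following conditions.*

(a) *There are $b\in R\Sigma$ and $\iota\in\{0,1\}$, with $b=0$ if $\|\zeta\|>R$, such that*
$$\Phi'(\zeta)(b-\iota\zeta)\le-\delta .$$

(b) *We have $\|\zeta\|\le R$ and $|\Theta(\zeta)|=1$, and there are $a,b\in R\Sigma$ such that*
$$\Theta'(\zeta)a=i\Theta(\zeta),\qquad\Theta'(\zeta)(\zeta-b)=0,$$
$$\Phi'(\zeta)a\le R\|\zeta-b\|,\qquad\Phi'(\zeta)(\zeta-b)\ge\|\zeta-b\|^q .$$

*Proof.* Write the elements of $\ell^q$ as $\zeta=(u,z,w)$, where $u=(u_1,u_2)\in\mathbb C$, $z\in\mathbb R$ and $w=(w_0,w_1,\dots)$. Let $\mathbf e_j$ be the unit vector of the coordinate $w_j$.

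Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_t(y):=\chi(\|y\|^q/t^q)$ for $t>0$. Since $\|\cdot\|^q$ is a continuous polynomial, $\chi_t$ is of class $\mathcal S$. It equals $1$ and has zero derivative for $\|y\|\le t$, and its support lies in $\{\|y\|<2t\}$.

**Step 1: Creating the critical points.** Consider the continuous polynomial
$$Q(w):=w_0^2+w_1^2+\sum_{j\ge0}(w_j^2+w_{j+1}^2)^{q/2}.$$
We have $Q(t\mathbf e_1)=t^2+2t^q$, and $Q(t\mathbf e_k)=2t^q$ for $k\ge2$. For $k\ge1$, choose a smooth $\beta_k\ge0$ with compact support in $(1,2)$ such that $\psi_k(t):=Q(t\mathbf e_k)-\beta_k(t)$ has exactly three critical points. They are $0$, a nondegenerate local maximum at $4/3$, and a nondegenerate local minimum at $5/3$. We also require that $\psi_k(5/3)=0$ and that $\beta_k=\beta_2$ for $k\ge2$. Define
$$g(w):=Q(w)-\sum_{k\ge1}\beta_k(w_k)\,\chi_{1/4}(w-w_k\mathbf e_k),\qquad\Phi_0(\zeta):=g(w)+z^2-|u|^2 .$$
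The $k$th term of the sum is supported in
$$B_k:=\{w:1\le w_k\le2,\ \|w-w_k\mathbf e_k\|\le1/2\}.$$
These sets have mutual distances at least $1/2$, so $g$ and $\Phi_0$ are of class $\mathcal S$. Put $B_0=\emptyset$. Since $w_j\partial_jQ(w)\ge w_j^q$, $\beta_k\ge0$ and $\chi'\le0$, we have
$$w_j\,\partial_jg(w)\ge w_j^q\quad\text{whenever }w\notin B_j. \tag{3.3}$$

For $k\ge0$, let $V_k$ be the five-dimensional subspace with coordinates $u_1,u_2,z,w_k,w_{k+1}$, and let $P_k$ be the coordinate projection onto it. Put
$$p_k:=\tfrac43\mathbf e_{k+1}\quad(k\ge0),\qquad m_0:=0,\qquad m_k:=\tfrac53\mathbf e_k\quad(k\ge1).$$
By (3.3), a critical point of $\Phi_0|_{V_k}$ lies on one of the axes $\mathbb R\mathbf e_j$ with $j\ge1$. It is therefore one of the points $p_l$ or $m_l$.

The Hessians of $\Phi_0|_{V_k}$ at $p_k$ and $m_k$ are diagonal. In the coordinates $(u_1,u_2,z,w_k,w_{k+1})$, their signs are $(-,-,+,+,-)$ and $(-,-,+,+,+)$, respectively. Thus $p_k$ and $m_k$ are nondegenerate of index $3$ and $2$. Moreover, $\Phi_0(p_k)>0=\Phi_0(m_k)$.

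For $k\ge2$, the function $\Phi_0|_{V_k}$ is a shifted copy of $\Phi_0|_{V_2}$. We make all the choices below for $k=0,1,2$, and obtain those for $k>2$ by shifting. In this way, all bounds are uniform in $k$.

**Step 2: The arcs.** Let $\alpha=1/20$, and put $\sigma_k(s):=(1-s)p_k+sm_k$ for $-\alpha\le s\le1+\alpha$.

We claim that the segments $\sigma_k$ have mutual distances bounded below. A common point of $\sigma_k$ and $\sigma_{k+1}$ would lie on $\mathbb R\mathbf e_{k+1}$. The segment $\sigma_{k+1}$ meets this axis only at $\frac53\mathbf e_{k+1}$, which is not on $\sigma_k$. So consecutive segments are disjoint, and their distance is independent of $k\ge1$. If $l\ge k+2$, then $\sigma_k$ and $\sigma_l$ use disjoint sets of coordinates, and all points of $\sigma_l$ have norm at least $2/3$. This proves the claim.

Choose a smooth $\varphi_k$ satisfying (3.2), with $\varphi_k(0)=\Phi_0(p_k)$ and $\varphi_k(1)=0$. The function $\varphi_k-\Phi_0\circ\sigma_k$ and its derivative vanish at $0$ and at $1$. Hence
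$$c_k(s):=\frac{\varphi_k(s)-\Phi_0(\sigma_k(s))}{s(1-s)}$$
is smooth and vanishes at $0$ and at $1$. Define $\Gamma_k(s)\in V_k$ by
$$w=\sigma_k(s),\qquad u_2=0,\qquad z+u_1=s(1-s),\qquad z-u_1=c_k(s).$$
Then $\Gamma_k$ is an embedded arc with $\Gamma_k(0)=p_k$, $\Gamma_k(1)=m_k$ and $\Phi_0\circ\Gamma_k=\varphi_k$.

**Step 3: Definition of $\Phi$ and $\Theta$.** Put
$$T_k(t):=\{\zeta:\operatorname{dist}(P_k\zeta,\Gamma_k)\le t,\ \|\zeta-P_k\zeta\|\le t\}.$$
By Step 2, there is $r\in(0,1/10)$ such that the sets $T_k(4r)$ have mutual distances at least $r$. In particular, $p_k$ and $m_k$ are the only critical points of $\Phi_0|_{V_k}$ in $T_k(4r)$.

Apply Lemma 3.4 on $\Omega_k:=\{v\in V_k:\operatorname{dist}(v,\Gamma_k)<r\}$. We obtain a smooth $d_k\ge0$ on $V_k$, with compact support in $\Omega_k$, such that $G_k:=\Phi_0|_{V_k}-d_k$ is round on $\Omega_k$. Let $\theta_k$ and $a_k$ be as in Definition 3.1. Let $W_k$ be an open neighborhood of the critical set of $G_k|_{\Omega_k}$ that is relatively compact in their domain. Choose a smooth $\vartheta_k:V_k\to\mathbb C$ with compact support in $\Omega_k$ such that $\vartheta_k=\exp(i\theta_k)$ on $W_k$.

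Take $R_1$ such that $|u|\le R_1$ on every $T_k(4r)$. Let $\mu$ be a smooth radial function on $\mathbb C$, equal to $-|u|^2$ for $|u|\le R_1+3$ and to $|u|^2$ for $|u|\ge R_1+4$. Define
$$\Phi(\zeta):=g(w)+z^2+\mu(u)-\sum_{k\ge0}d_k(P_k\zeta)\,\chi_r(\zeta-P_k\zeta).$$
The $k$th term of the sum is supported in $T_k(2r)$. The sets $B_k$ and $T_k(4r)$ are uniformly bounded, so (3.3) shows that $\Phi'(\zeta)\zeta\to\infty$ as $\|\zeta\|\to\infty$. Choose $R_0$ such that the ball of radius $R_0$ contains every $T_k(4r)$ and $\Phi'(\zeta)\zeta\ge1$ outside this ball.

Finally, let $\kappa$ be smooth, equal to $0$ on $[0,R_1+1]$ and to $1$ on $[R_1+2,\infty)$. Define
$$\Theta(\zeta):=\sum_{k\ge0}\vartheta_k(P_k\zeta)\,\chi_{2r}(\zeta-P_k\zeta)+\kappa(|u|)\,\chi_{R_0}(\zeta)\,\frac u{|u|}.$$
In both sums, the terms have uniformly separated supports, and their derivatives of each order are uniformly bounded. Hence $\Phi$ and $\Theta$ are of class $\mathcal S$, and $\Theta$ has bounded support.

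**Step 4: Verification.** If $\|\zeta\|>R_0$, then (a) holds with $b=0$ and $\iota=1$. Let now $\|\zeta\|\le R_0$, and let $C_1$ be a Lipschitz constant of $\Phi'$ and $\Phi_0'$ on this ball. In each case below, we write $\zeta=v+y$, where $v$ consists of at most five coordinates of $\zeta$, in such a way that
$$\Phi'(\zeta)y\ge\|y\|^q. \tag{3.4}$$

We will use the following observation. Suppose that $\Psi\in\{\Phi,\Phi_0\}$ satisfies $\Psi'(\zeta)=\Phi'(\zeta)$, and that some partial derivative of $\Psi$ at $v$ has modulus at least $\delta_1>0$. Then (a) holds with a constant depending only on $\delta_1$ and $C_1$. Indeed, if $\|y\|\ge\delta_1/(2C_1)$, then (3.4) gives (a) with $b=v$ and $\iota=1$. Otherwise, $\Phi'(\zeta)b\le-\delta_1/2$ for a signed unit coordinate vector $b$.

*Case 1: $\zeta\in T_k(2r)$ for some $k$.* Put $v=P_k\zeta$. For $j\notin\{k,k+1\}$, we have $|w_j|<1$, and hence $w\notin B_j$. Thus (3.4) follows from (3.3), $d_k\ge0$ and $\chi'\le0$. Near $v$, the restriction of $\Phi$ to $V_k$ is $G_k$.

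If $v\in W_k$, take $a=a_k(v)$ and $b=v$. Then $\Theta(\zeta)=\exp(i\theta_k(v))$, $\Theta'(\zeta)a=i\Theta(\zeta)$ and $\Theta'(\zeta)y=0$. Since $\Phi'(v)a=0$, we also have $\Phi'(\zeta)a\le C_1\|a\|\|y\|$. This is (b).

If $v\notin W_k$, then $v$ belongs to the compact set $(T_k(2r)\cap V_k)\setminus W_k$, on which $G_k$ has no critical point. The observation applies with $\Psi=\Phi$ and with $\delta_1$ independent of $v$ and $k$.

*Case 2: $\zeta$ belongs to no $T_k(2r)$.* Near $\zeta$, we have $\Phi=g(w)+z^2+\mu(u)$. Choose $k\ge1$ such that $w\notin B_j$ for all $j\ne k$, and put $v=(u,z,w_k\mathbf e_k)$. Again (3.4) follows from (3.3).

If $|u|\ge R_1+2$, then $\Theta$ and $u/|u|$ have the same value and the same derivative at $\zeta$. Thus (b) holds with $a=(iu,0,0)$ and $b=v$, because $\Phi'(\zeta)a=0$.

If $|u|<R_1+2$, then $\Phi=\Phi_0$ near $\zeta$. When $\|y\|\ge r$, (3.4) gives (a). When $\|y\|<r$, the point $v$ is at distance at least $r$ from all $p_l$ and $m_l$, since $\zeta$ is at distance more than $2r$ from them. The only critical points of $\psi_k(w_k)+z^2-|u|^2$ are $m_0$, $p_{k-1}$ and $m_k$. By compactness, the observation applies with $\Psi=\Phi_0$ and with $\delta_1$ independent of $v$ and $k$.

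All the vectors $a$ and $b$ used above are uniformly bounded and have at most five nonzero coordinates. Hence the assertion holds for a sufficiently large $R\ge R_0$ and a sufficiently small $\delta>0$. □

### 3.3. Nonexistence of Approximate Solutions

Proposition 3.2 uses only directions built from $\Sigma$ and from a contraction toward the origin. The next lemma makes these directions available in every noncompact feasible set, even one with empty interior.

**Lemma 3.5.** *Let $X$ be superreflexive, let $A$ be noncompact, and let $S\subset X$ be a finite-dimensional subspace. Then there are an even integer $q\ge2$ and $\Pi\in L(X,\ell^q)$ such that $\Pi(S)=\{0\}$ and $\Sigma\subset\Pi(A)$.*

*Proof.* Take a sequence $(x_j)$ in $A$ with no convergent subsequence. By reflexivity, we may assume that it converges weakly. Enlarging $S$, we may assume that its weak limit is in $S$. The image of $(x_j)$ in $X/S$ is then weakly null. No subsequence of this image is norm null, because $(x_j)$ is bounded and $\dim S<\infty$.

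By Lemma 2.1 (ii) and the Hahn–Banach theorem, after passing to a subsequence there is a bounded sequence $(x_j^*)$ in $X^*$ that vanishes on $S$ and is biorthogonal to $(x_j)$. Passing to a further subsequence, we may assume that $(x_j^*)$ converges weakly. Its limit vanishes on $S$ and on every $x_j$. After subtracting this limit, $(x_j^*)$ is weakly null, still biorthogonal to $(x_j)$, and hence seminormalized.

By Lemma 2.1, a last subsequence satisfies $\|\sum_ja_jx_j^*\|\le C\|a\|_p$ for some $p>1$. By duality, the map $x\mapsto(\langle x_j^*,x\rangle)_j$ is bounded from $X$ to $\ell^q$ for every $q\ge p/(p-1)$. Fix such an even $q$, and put
$$\Pi x:=\big(\langle x_{2j}^*-x_{2j+1}^*,x\rangle\big)_j .$$
The convex set $\Pi(A)$ contains all unit coordinate vectors and their negatives. □

**Definition 3.2.** An *admissible loop* is a $2\pi$-periodic $C^\infty$ map $\gamma:\mathbb R\to A$ whose range lies in a finite-dimensional subspace, and for which there is $\delta_0>0$ with $\gamma(\theta)+\delta_0\gamma'(\theta)\in A$ for all $\theta$.

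**Theorem 3.2.** *Let $X$ be superreflexive, let $A$ be noncompact, and let $Y_0$ be a closed subspace of $Y$ containing $e$. Suppose that there are an admissible loop $\gamma$ and a $2\pi$-periodic $C^\infty$ map $h:\mathbb R\to Y_0$ such that*
$$\tau\big(F(\gamma(\theta))\gamma'(\theta)+h'(\theta)\big)<0,\quad\forall\theta\in\mathbb R. \tag{3.5}$$
*Then there is $f\in\mathcal U(X,Y_0)$ such that $F+f'$ is not approximately solvable on $A$. If $X$ is a Hilbert space, then $f$ can be chosen in $\mathcal S(X,Y_0)$.*

*Proof.* We may assume that $0\in A$ and that the norm of $X$ is uniformly smooth. A Hilbert norm is left unchanged. Let $S$ be the span of the range of $\gamma$. Take $q$ and $\Pi$ from Lemma 3.5, and take $\Phi,\Theta,\delta,R$ from Proposition 3.2.

Choose $C_F$ with $|\tau(F(x)d)|\le C_F\|d\|$ for all $x\in A$ and $d\in X$, and put $\Lambda:=C_F+1$. By (3.5), the continuity of $F$ and the compactness of the loop, there is $\kappa\in(0,1]$ such that $\tau(F(x)\gamma'(\theta)+h'(\theta))\le-4\kappa$ whenever $\|x-\gamma(\theta)\|$ is small enough, uniformly in $\theta$. Since $F$ is bounded, there is then $C_2>0$ such that
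$$\tau\big(F(x)\gamma'(\theta)+h'(\theta)\big)\le-4\kappa+C_2\|x-\gamma(\theta)\|,\quad\forall x\in A,\ \forall\theta\in\mathbb R. \tag{3.6}$$

Fix a smooth $c:(0,\infty)\to[0,1]$ with compact support and $c(1)=1$. Define smooth maps $\tilde\gamma$ and $\tilde h$ on $\mathbb C$, vanishing at $0$, by
$$\tilde\gamma(t\exp(i\theta)):=c(t)\gamma(\theta),\qquad\tilde h(t\exp(i\theta)):=c(t)h(\theta).$$
Put $U:=\tilde\gamma\circ\Theta$ and $H:=\tilde h\circ\Theta$. These maps are of class $\mathcal S$ and have bounded support. The values of $U$ lie in $A\cap S$.

For $\rho>0$, let $n_\rho(x):=(\rho^2+\|x\|^2)^{1/2}$. Then
$$\|n_\rho'(x)\|\le1,\qquad n_\rho'(x)x=\frac{\|x\|^2}{n_\rho(x)}\ge\|x\|-\rho. \tag{3.7}$$

We will choose positive constants $M,\lambda,\rho,\eta$, in this order. Writing $\zeta:=\Pi x/\eta$, we define
$$f(x):=H(\zeta)+\big[M\Phi(\zeta)+\Lambda\,n_\rho(x-U(\zeta))\big]e .$$
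By Lemma 2.1 (i), $f\in\mathcal U(X,Y_0)$. In the Hilbert case, $f\in\mathcal S(X,Y_0)$.

Fix $x\in A$. For $d\in X$, put $\xi:=\Pi d/\eta$ and $\mathcal L(d):=\tau((F(x)+f'(x))d)$. Then
$$\mathcal L(d)=\tau\big(F(x)d+H'(\zeta)\xi\big)+M\Phi'(\zeta)\xi+\Lambda\,n_\rho'(x-U(\zeta))\big(d-U'(\zeta)\xi\big). \tag{3.8}$$
We look for a direction $d\in(\lambda+1)(A-x)$ with $\mathcal L(d)\le-\kappa$. Below, $O(\eta)$ denotes a quantity of norm at most $C\eta$, where $C$ may depend on $M$ and $\lambda$, but not on $x$, $\rho$ or $\eta$.

Two kinds of directions are available. First, $U(\zeta)-x\in A-x$, and $\Pi(U(\zeta)-x)/\eta=-\zeta$. Second, given $t>0$ and a nonzero $b\in t\Sigma$, choose $x_b\in A$ with $\Pi x_b=b/t$, and put $l_t(b):=\eta t(x_b-x)$. Then
$$l_t(b)\in\eta t(A-x),\qquad\Pi l_t(b)/\eta=b-\eta t\zeta .$$
We also put $l_t(0):=0$. Since $A-x$ is convex and contains $0$, the sets $t(A-x)$ increase with $t$, and $s(A-x)+t(A-x)=(s+t)(A-x)$.

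*Case 1: $\zeta$ satisfies* (a). Assume that $\eta R\le1$, and take
$$d:=l_R(b)+\iota(U(\zeta)-x)\in2(A-x).$$
Then $\|d\|\le2\operatorname{diam}(A)$ and $\|\xi\|\le R+2\|\zeta\|$. Since $U$ and $H$ have bounded support, the sum of the first and third terms of (3.8) is at most a constant $C_3\ge0$ independent of $x,M,\lambda,\rho,\eta$.

If $b=0$, then $\xi=b-\iota\zeta$. Otherwise, $\|\zeta\|\le R$ and $\xi=b-\iota\zeta+O(\eta)$. In both situations, $\Phi'(\zeta)\xi\le-\delta+O(\eta)$. We now fix $M:=(C_3+2)/\delta$, and obtain
$$\mathcal L(d)\le-2+O(\eta). \tag{3.9}$$

*Case 2: $\zeta$ satisfies* (b). Write $\Theta(\zeta)=\exp(i\theta)$. Then $U(\zeta)=\gamma(\theta)$, and the chain rule gives
$$U'(\zeta)a=\gamma'(\theta),\qquad H'(\zeta)a=h'(\theta),\qquad U'(\zeta)(\zeta-b)=0,\qquad H'(\zeta)(\zeta-b)=0.$$
Assume that $\lambda\ge\max\{1,1/\delta_0\}$ and $\eta(1+\lambda)R\le1$. Take
$$d:=\gamma'(\theta)+\lambda(\gamma(\theta)-x)+l_{(1+\lambda)R}(a+\lambda b).$$
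Since $\gamma(\theta)+\gamma'(\theta)/\lambda\in A$, we have $d\in(\lambda+1)(A-x)$. Since $\Pi$ vanishes on $S$ and $\|\zeta\|\le R$,
$$\xi=a-\lambda(\zeta-b)+O(\eta).$$
It follows that
$$H'(\zeta)\xi=h'(\theta)+O(\eta),\qquad d-U'(\zeta)\xi=-\lambda(x-\gamma(\theta))+O(\eta).$$

Put $t:=\|x-\gamma(\theta)\|$ and $s:=\|\zeta-b\|$. We estimate the three terms of (3.8) by (3.6), by (b), and by (3.7), respectively:
$$\mathcal L(d)\le\big[-4\kappa+C_2t+\lambda C_Ft\big]+M(Rs-\lambda s^q)-\Lambda\lambda(t-\rho)+O(\eta).$$
As $\Lambda=C_F+1$, this reads
$$\mathcal L(d)\le-4\kappa+(C_2-\lambda)t+M(Rs-\lambda s^q)+\Lambda\lambda\rho+O(\eta).$$
Since $q\ge2$, we can fix $\lambda\ge\max\{1,1/\delta_0,C_2\}$ so large that $M(Rs-\lambda s^q)\le\kappa$ for all $s\ge0$. With $\rho:=\kappa/(\Lambda\lambda)$, we obtain
$$\mathcal L(d)\le-2\kappa+O(\eta). \tag{3.10}$$

Finally, fix $\eta\le1/((1+\lambda)R)$ so small that the error terms in (3.9) and (3.10) are at most $\kappa$. In both cases, $d\in(\lambda+1)(A-x)$ and $\mathcal L(d)\le-\kappa$. Hence, for every $x\in A$, there is $y\in A$ with
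$$\tau\big((F(x)+f'(x))(y-x)\big)\le-\frac{\kappa}{\lambda+1}.$$
Thus (2.1) fails for $F+f'$. □

## 4. Characterizations of Approximate Solvability under Gradient Perturbations

We now combine Theorems 3.1 and 3.2. Arbitrary vector perturbations lead to a linear scalarization, while perturbations in the direction $e$ lead to the nonlinear scalarization $\tau$. In both cases, we pass from polygons to admissible loops by the following lemma.

**Lemma 4.1.** *For every closed polygon $\gamma_0$ in $A$, there are admissible loops $\gamma_n$ such that $\int_{\gamma_n}F\to\int_{\gamma_0}F$ and $\int_{\gamma_n}\tau(F)\to\int_{\gamma_0}\tau(F)$, the integrals being taken over one period.*

*Proof.* Parametrize $\gamma_0$ as a piecewise affine $2\pi$-periodic map. Let $P\subset A$ be the convex hull of its range, and let $x_0$ be a relative interior point of $P$. Mollify $\gamma_0$ at scale $1/n$, and contract the result toward $x_0$ by the factor $1-1/n$.

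The resulting loop $\gamma_n$ lies in a compact subset of the relative interior of $P$, and $\gamma_n'$ is parallel to $P$. Hence $\gamma_n$ is admissible. Moreover, $\gamma_n\to\gamma_0$ uniformly, and $\gamma_n'\to\gamma_0'$ boundedly almost everywhere. The assertion follows by dominated convergence. □

### 4.1. Characterization via Linear Scalarization

**Theorem 4.1.** *Let $X$ be superreflexive, and let $A$, $K$ and $F$ satisfy the standing assumptions. Then the following statements are equivalent.*

(i) *For every $f\in\mathcal U(X,Y)$, the operator $F+f'$ is approximately solvable on $A$.*

(ii) *The set $A$ is compact, or $c^*\circ F$ is conservative on $A$ for some $c^*\in K^+\setminus\{0\}$.*

*If $X$ is a Hilbert space, then $\mathcal U$ may be replaced by $\mathcal S$ in* (i).

*Proof.* (ii)⇒(i). The operator $F+f'$ is bounded and continuous on $A$. If $A$ is compact, Theorem 3.1 applies. Otherwise, normalize $c^*$ so that $c^*\le\tau$. For every closed polygon $\gamma$ in $A$,
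$$\int_\gamma\tau(F+f')\ge\Big\langle c^*,\int_\gamma F+\int_\gamma f'\Big\rangle=0 .$$
Thus $F+f'$ is acyclic, and Theorem 3.1 applies again.

(i)⇒(ii). Suppose that (ii) fails. Let $\mathcal C\subset Y$ be the set of all vectors $\int_\gamma F$, where $\gamma$ is a closed polygon in $A$. This set is an additive group, because polygons can be reversed, and two polygons can be joined by a segment traversed in both directions.

If the linear span of $\mathcal C$ did not meet $-\operatorname{int}(K)$, the separation theorem would give $c^*\in K^+\setminus\{0\}$ vanishing on $\mathcal C$. This is excluded, so some real linear combination of elements of $\mathcal C$ lies in $-\operatorname{int}(K)$. The latter set is open and invariant under positive scaling. Hence the coefficients may be taken rational, and then integral. Thus $\mathcal C$ itself meets $-\operatorname{int}(K)$.

By Lemma 4.1, there is an admissible loop $\gamma$ for which the continuous function $v(\theta):=F(\gamma(\theta))\gamma'(\theta)$ has mean value $\bar v\in-\operatorname{int}(K)$. Let $\tilde v$ be a mollification of $v$. It has the same mean, so $\bar v-\tilde v$ has a periodic $C^\infty$ primitive $h$. For a sufficiently fine mollification, $v+h'=\bar v+(v-\tilde v)$ takes all its values in $-\operatorname{int}(K)$. This is (3.5), and Theorem 3.2 with $Y_0=Y$ shows that (i) fails. □

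Taking $Y=\mathbb R$ and $K=\mathbb R_+$, we see that in the noncompact case, stability of approximate solvability characterizes the potential operators.

**Corollary 4.1.** *Let $A$ be a noncompact bounded closed convex subset of a superreflexive space $X$, and let $F:A\to X^*$ be bounded and continuous. Then $F$ has no potential on $A$ if and only if there are $f\in\mathcal U(X,\mathbb R)$ and $\varepsilon>0$ such that*
$$\inf_{y\in A}\langle F(x)+f'(x),y-x\rangle<-\varepsilon,\quad\forall x\in A .$$
*If $X$ is a Hilbert space, then $f$ can be taken in $\mathcal S(X,\mathbb R)$.*

For monotone linear operators on a Hilbert space, the added gradient can be arbitrarily small, and the constraint can be removed.

**Corollary 4.2.** *Let $X$ be an infinite-dimensional Hilbert space, and let $T\in L(X,X)$ be monotone and not symmetric. Then, for every $\varepsilon>0$, there is $f\in\mathcal S(X,\mathbb R)$ such that*
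$$\sup_{x\in X}\|\nabla f(x)\|\le\varepsilon\qquad\text{and}\qquad\inf_{x\in X}\|Tx+\nabla f(x)\|>0 .$$

*Proof.* The integral of $T$ around the triangle with vertices $0,x,y$ is $\frac12(\langle Tx,y\rangle-\langle Ty,x\rangle)$. Hence $T$ has no potential on the closed unit ball $\mathbb B_X$. By Corollary 4.1, there are $f_0\in\mathcal S(X,\mathbb R)$ and $c>0$ with the following property. For $G:=T+\nabla f_0$ and every $x\in\mathbb B_X$, some $y\in\mathbb B_X$ satisfies $\langle G(x),y-x\rangle\le-4c$.

It follows that $\|G\|\ge2c$ on $\mathbb B_X$. If $\|x\|=1$ and $s\ge0$, then $\langle sx,y-x\rangle\le0$, so that also $\|G(x)+sx\|\ge2c$. Since $G$ is Lipschitz on bounded sets, there is $r>1$ such that $\|G(x)+sx\|\ge c$ whenever $1\le\|x\|\le r$ and $s\ge0$.

Choose smooth functions $\chi$ and $\psi$ on $[0,\infty)$ as follows. The function $\chi$ has compact support and equals $1$ on $[0,r]$. The function $\psi$ is nondecreasing, vanishes on $[0,1]$, and has derivative $1$ on $[r,\infty)$. For $N>0$, put
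$$f_1(x):=\chi(\|x\|)f_0(x)+N\psi(\|x\|).$$
Then $\nabla f_1$ is bounded, and $\|Tx+\nabla f_1(x)\|\ge c$ for $\|x\|\le r$. If $N$ is large enough, the monotonicity of $T$ gives $\langle Tx+\nabla f_1(x),x\rangle\ge c\|x\|$ for $\|x\|\ge r$. Thus $\|Tx+\nabla f_1(x)\|\ge c$ on $X$.

Finally, let $f(x):=t^2f_1(x/t)$ with $t>0$. Then $\|Tx+\nabla f(x)\|\ge tc$ on $X$, and $\sup\|\nabla f\|=t\sup\|\nabla f_1\|\le\varepsilon$ for small $t$. □

**Example 4.1.** Let $v_1,v_2$ be orthonormal vectors in an infinite-dimensional Hilbert space. Apply Corollary 4.2 with $Tx=x+\frac12\langle x,v_1\rangle v_2$ and $\varepsilon=\frac12$. Then
$$\Psi(x):=-\tfrac12\langle x,v_1\rangle v_2-\nabla f(x)$$
is a Lipschitz self-map of the unit ball with $\inf_x\|x-\Psi(x)\|>0$. Thus, in Hilbert space, the map of Benyamini and Sternfeld [11] can be taken to differ from a gradient by a linear operator of rank one.

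**Remark 4.1.** Some assumption on $X$ is needed in Theorem 4.1. Hájek [22] proved that, for $f\in\mathcal U(c_0,\mathbb R)$, the derivative $f'$ maps the unit ball of $c_0$ into a compact subset of $\ell^1$. Let $A$ be this ball, and let $\langle F(x),d\rangle=x_1d_2$. Then $F$ has no potential, but $G:=F+f'$ has relatively compact range for every such $f$.

Take a finite $\varepsilon$-net of $G(A)$, and for each element of the net take an $\varepsilon$-minimizer over $A$. Lemma 3.1, applied on the convex hull of these minimizers, gives a point $\bar x$ with $\langle G(\bar x),y-\bar x\rangle\ge-\varepsilon(1+\operatorname{diam}(A))$ for all $y\in A$. Hence (i) holds while (ii) fails.

### 4.2. Characterization via Nonlinear Scalarization

We now allow only perturbations with values in $\mathbb Re$. For $K=\mathbb R^m_+$ and $e=(1,\dots,1)$, this means that the same gradient is added to all criteria, and $\tau(y)=\max_jy_j$.

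**Theorem 4.2.** *Let $X$ be superreflexive, and let $A$, $K$, $e$ and $F$ satisfy the standing assumptions. Then the following statements are equivalent.*

(i) *For every $f\in\mathcal U(X,\mathbb Re)$, the operator $F+f'$ is approximately solvable on $A$.*

(ii) *The set $A$ is compact, or $F$ is acyclic on $A$.*

(iii) *The set $A$ is compact, or some Lipschitz function $\pi:A\to\mathbb R$ satisfies* (3.1).

*If $X$ is a Hilbert space, then $\mathcal U$ may be replaced by $\mathcal S$ in* (i).

*Proof.* Statements (ii) and (iii) are equivalent by Proposition 3.1.

(ii)⇒(i). Write $f=f_0e$ with $f_0$ real-valued. Then
$$\tau\big((F(x)+f'(x))d\big)=\tau(F(x)d)+f_0'(x)d .$$
Hence $F+f'$ is acyclic whenever $F$ is, and Theorem 3.1 applies.

(i)⇒(ii). Suppose that (ii) fails. By Lemma 4.1, there is an admissible loop $\gamma$ for which $v(\theta):=\tau(F(\gamma(\theta))\gamma'(\theta))$ has mean value $\bar v<0$. Let $\tilde v$ be a mollification of $v$ with $\max|v-\tilde v|<|\bar v|$, and let $h:\mathbb R\to\mathbb Re$ be a periodic primitive of $(\bar v-\tilde v)e$. Then
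$$\tau\big(F(\gamma)\gamma'+h'\big)=v+\bar v-\tilde v<0 .$$
Theorem 3.2 with $Y_0=\mathbb Re$ shows that (i) fails. □

The following example shows that the conditions in Theorems 4.1 and 4.2 already differ for two criteria.

**Example 4.2.** Let $A$ be the unit ball of $\ell^2$, let $K=\mathbb R^2_+$ and $e=(1,1)$, and define
$$F(x)d:=\big(\exp(x_2)\,d_1,\ -\exp(2x_2)\,d_1\big).$$
The two components are never both negative. Hence $F$ is acyclic, and $F+f'$ is approximately solvable for every $f\in\mathcal U(\ell^2,\mathbb Re)$.

On the other hand, for $c^*=(c_1,c_2)$, the scalarization $c^*\circ F$ is conservative only if $c_1\exp(x_2)-c_2\exp(2x_2)$ is constant near $x_2=0$. This forces $c^*=0$. By Theorem 4.1, there is $f\in\mathcal S(\ell^2,\mathbb R^2)$ such that $F+f'$ is not approximately solvable, although every point of $A$ is an exact weak solution for $F$.

## 5. Conclusion

For bounded continuous operators on bounded closed convex subsets of superreflexive spaces, we have characterized when approximate solvability survives the addition of every uniformly smooth derivative. Either the feasible set is compact, and the fixed point argument applies, or a linear scalarization of the operator has a potential, and Ekeland's principle applies. For perturbations in one interior direction of the cone, the potential is replaced by a function satisfying (3.1). In this setting, these results settle the noncompact existence question of [6] for every class of operators that is closed under adding such derivatives.

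We have not treated unbounded feasible sets. Our existence statements also do not cover improvement sets that approach the boundary of the ordering cone. Finally, in view of Remark 4.1, it would be interesting to know exactly which Banach spaces satisfy Theorem 4.1.

## References

[1] F. Giannessi, Theorems of alternative, quadratic programs and complementarity problems, In: R.W. Cottle, F. Giannessi, J.L. Lions (eds.), Variational Inequalities and Complementarity Problems, pp. 151-186, Wiley, New York, 1980.

[2] P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966), 271-310.

[3] G. Y. Chen, X. Q. Yang, The vector complementary problem and its equivalences with the weak minimal element in ordered spaces, J. Math. Anal. Appl. 153 (1990), 136-158.

[4] G. Y. Chen, B. D. Craven, Approximate dual and approximate vector variational inequality for multiobjective optimization, J. Aust. Math. Soc. Ser. A 47 (1989), 418-423.

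[5] X. Q. Yang, X. Y. Zheng, Approximate solutions and optimality conditions of vector variational inequalities in Banach spaces, J. Global Optim. 40 (2008), 455-462.

[6] L. Tang, D. Lang, X. Yang, Approximate solutions to vector variational inequalities based on improvement sets: existence, characterization, and optimality conditions, J. Nonlinear Var. Anal. 10 (2026), 735-751.

[7] C. Gutiérrez, B. Jiménez, V. Novo, Improvement sets and vector optimization, Eur. J. Oper. Res. 223 (2012), 304-311.

[8] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324-353.

[9] M. Bianchi, G. Kassay, R. Pini, Existence of equilibria via Ekeland's principle, J. Math. Anal. Appl. 305 (2005), 502-512.

[10] M. Castellani, M. Giuli, Ekeland's principle for cyclically antimonotone equilibrium problems, Nonlinear Anal. Real World Appl. 32 (2016), 213-228.

[11] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983), 439-445.

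[12] P. K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633-639.

[13] D. Azagra, M. Cepedello Boiso, Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds, Duke Math. J. 124 (2004), 47-66.

[14] J. Milnor, Lectures on the h-Cobordism Theorem, Princeton University Press, Princeton, 1965.

[15] D. Asimov, Round handles and non-singular Morse-Smale flows, Ann. of Math. 102 (1975), 41-54.

[16] F. W. Wilson, On the minimal sets of non-singular vector fields, Ann. of Math. 84 (1966), 529-536.

[17] C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, J. Optim. Theory Appl. 67 (1990), 297-320.

[18] M. Fabian, P. Habala, P. Hájek, V. Montesinos, V. Zizler, Banach Space Theory: The Basis for Linear and Nonlinear Analysis, Springer, New York, 2011.

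[19] R. C. James, Super-reflexive spaces with bases, Pacific J. Math. 41 (1972), 409-419.

[20] F. E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968), 283-301.

[21] R. T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966), 497-510.

[22] P. Hájek, Smooth functions on $c_0$, Israel J. Math. 104 (1998), 17-27.
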